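# LINEAR DISCRIMINANT ANALYSIS WITH UNEQUAL CLASS COVARIANCES: THE PRICE OF TYLER'S ESTIMATOR AND A LIMIT FOR ALL LINEAR RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On clean Gaussian data with a common covariance matrix, linear discriminant analysis with regularized Tyler's estimator (Tyler-LDA) is known to match standard regularized LDA asymptotically. We determine how much of this survives when the covariances differ. We consider two Gaussian classes of equal size, with the ratio of dimension to total sample size tending to $c\in(0,1)$, and with $\Sigma_0^{-1}\Sigma_1$ of condition number at most $\kappa$. Up to a term that vanishes as the class separation grows, we find the exact worst-case efficiency of optimally tuned Tyler-LDA. It is of order $1/\kappa$. For $c<1/2$, there are clean data on which Tyler-LDA has error at least $1/4-\varepsilon$ at each regularization level, while standard LDA has error at most $\varepsilon$. We then bound the worst-case efficiency of every linear rule. In the large-separation limit, this bound is attained if and only if an explicit inequality between $c$ and $\kappa$ holds. The inequality holds for all $\kappa$ exactly when $c\ge 3/4$.

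*Index Terms*— Robust estimation, linear discriminant analysis, unequal covariances, minimax bounds

## 1. INTRODUCTION

Linear discriminant analysis (LDA) classifies an observation by thresholding a linear score, whose direction is computed from the class means and a pooled covariance estimate. When variables and samples are comparable in number, the usual estimate is a regularized sample covariance matrix (RSCM) [1], and the resulting error is well understood [2, 3].

To guard against outliers, Auguin, Morales-Jimenez and McKay [4] replaced the RSCM by regularized Tyler's estimator [5, 6]. Building on [7], they showed that this costs nothing asymptotically on clean Gaussian data with a common covariance; Maronna's estimators were later treated in [8]. They left open the case of classes with different variances. This case is delicate because a pooled robust estimator discounts the more dispersed class as it would a group of outliers. Two-level weights of this kind were derived for contaminated samples in [9].

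Related work has a different scope. The best linear rules for known unequal covariances are classical [10, 11]. The error of RSCM-LDA for a given pair of covariances is computed in [2], and the loss of an adaptive filter trained under a given wrong covariance is studied in [12, 13]. These results describe particular rules. To our knowledge, they give neither the worst case of Tyler-LDA nor a limit on what any linear rule can learn from the two samples.

In this work we obtain both, for balanced Gaussian classes with more samples in total than variables. We first find the worst-case efficiency of Tyler-LDA, up to a term due to the estimation of the means. We then prove a bound for all linear rules and determine exactly when it is attained for well-separated classes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\Phi$ the standard normal distribution function, $e_1$ the first basis vector, and $x_+=\max(x,0)$. We write $X\simeq Y$ if $X-Y=o_P(1)$, and "w.h.p." for "with probability tending to one".

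## 2. DISCRIMINANT ANALYSIS

### 2.1. Model

Each class $i\in\{0,1\}$ provides $m=n/2$ independent samples $x_j^{(i)}\sim\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^N$. Their sample mean is $\hat x_i$ and their unbiased sample covariance is $\hat S_i$. Put
$$\mu=\mu_0-\mu_1,\qquad \hat\mu=\hat x_0-\hat x_1,\qquad \bar\Sigma=\tfrac12(\Sigma_0+\Sigma_1),\qquad \Delta_n^2=\mu^T\bar\Sigma^{-1}\mu .$$

A *linear rule* is any measurable, possibly randomized, map from the training data to a direction $w\neq0$. A test point $x$ is assigned to class 0 when $w^Tx$ exceeds a threshold. RSCM-LDA uses $w=(I+\rho(\hat S_0+\hat S_1)/2)^{-1}\hat\mu$ and the threshold $w^T(\hat x_0+\hat x_1)/2$.

### 2.2. Efficiency of a linear rule

The *efficiency* of $w$ is the fraction of the optimal Fisher ratio that it achieves:
$$\mathcal E(w)=\frac{(w^T\mu)_+^2}{\Delta_n^2\;w^T\bar\Sigma w}.\tag{1}$$
It does not depend on the threshold, and the area under the ROC curve equals $\Phi(\Delta_n\sqrt{\mathcal E(w)/2})$ when $w^T\mu\ge0$ [11]. For equal covariances and known means, unregularized LDA has efficiency $1-N/n+o_P(1)$ [3, 14].

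## 3. ROBUST LDA WITH UNEQUAL COVARIANCES

### 3.1. Robust estimation of the covariance matrix

Let $r_1,\dots,r_n$ be the residuals $x_j^{(i)}-\hat x_i$. For fixed $\beta\in(0,1]$ and large $n$, the equation
$$\hat C(\beta)=\frac{1-\beta}{n-2}\sum_{j=1}^n\frac{r_jr_j^T}{\frac1N r_j^T\hat C(\beta)^{-1}r_j}+\beta I\tag{2}$$
has a unique solution [5, 6]. As in [4], Tyler-LDA uses $w_\beta=\hat C(\beta)^{-1}\hat\mu$.

### 3.2. Worst-case performance of Tyler-LDA

Fix $\kappa\ge1$ and $\Delta>0$.

**Assumption 1.** $N/n\to c\in(0,1)$. We write $\bar c=1-c$.

**Assumption 2.** $\|\Sigma_i\|$, $\|\Sigma_i^{-1}\|$ and $\|\mu\|$ are $O(1)$, and $\Delta_n\ge\Delta$.

**Assumption 3.** $\lambda_{\max}(\Sigma_0^{-1}\Sigma_1)\le\kappa\,\lambda_{\min}(\Sigma_0^{-1}\Sigma_1)$.

A *model* is a sequence of parameters satisfying these assumptions, and $\mathcal M(\kappa,\Delta)$ is the set of models. The $O(1)$ constants may depend on the model. Assumption 3 limits only the difference in shape between the classes; $\kappa=1$ means proportional covariances. Define
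$$E_{\rm T}=\begin{cases}\dfrac{2\bar c}{2+c(\kappa-1)}&\text{if }\kappa(1-2c)\le1,\\[3mm] \dfrac{8\bar c^{\,2}(\kappa+1)}{(\kappa+3-2c)^2}&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 1.** *[Worst case of Tyler-LDA] Let $\varepsilon>0$.*

*(a) In every model of $\mathcal M(\kappa,\Delta)$, each sufficiently small $\beta>0$ gives $\mathcal E(w_\beta)\ge E_{\rm T}-2\sqrt c/\Delta-\varepsilon$ w.h.p.*

*(b) There is a model of $\mathcal M(\kappa,\Delta)$, with $\Delta_n=\Delta$, in which each $\beta\in(0,1]$ gives $\mathcal E(w_\beta)\le E_{\rm T}+\varepsilon$ w.h.p.*

It follows that the equivalence in [4] cannot be extended to unequal covariances by any transformation of the regularization parameter.

**Corollary 1.** *Let $c<1/2$ and $\varepsilon>0$. For suitable $\kappa$, $\Delta$ and $\rho$, there is a model in which RSCM-LDA has classification error at most $\varepsilon$ w.h.p., while for each $\beta\in(0,1]$, Tyler-LDA has error at least $1/4-\varepsilon$ w.h.p., whatever its threshold.*

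### 3.3. A limit for all linear rules

The function
$$F(x)=\frac{(c+x)(\bar c+x)}{(c-x)(\bar c-x)},\qquad |x|<\min(c,\bar c),$$
increases from $0$ to $\infty$. Let $t\ge0$ solve $F(t)=\kappa$, and set
$$E_\star=1-c-t .\tag{4}$$
For example, $E_\star=1/(1+\sqrt\kappa)$ at $c=1/2$. Whether $E_\star$ can be reached depends on the condition
$$t(\bar c+t)\le\bar c\,(c^2-t^2).\tag{5}$$

**Theorem 2.** *[Converse] For every $\varepsilon>0$ and every linear rule, even one that knows $\mu_0$, $\mu_1$ and $\kappa$, there is a model of $\mathcal M(\kappa,\Delta)$ in which $\mathcal E(w)\le E_\star+\varepsilon$ w.h.p. If (5) fails, the bound can be replaced by $E_\star-\varepsilon_0$, where $\varepsilon_0>0$ depends only on $c$ and $\kappa$.*

To match this bound, we weight the classes by their spread along the discriminant direction. For $\omega>0$, let $Q_\omega=(\hat S_0+\omega\hat S_1)^{-1}$ and $w=Q_\omega\hat\mu$, and consider
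$$\frac{w^T\hat S_0w}{m-\operatorname{tr}\hat S_0Q_\omega}=\frac{\omega\, w^T\hat S_1w}{m-\omega\operatorname{tr}\hat S_1Q_\omega}.\tag{6}$$
Let $w_\star$ correspond to the root with the smallest $|\log\omega|$, taking the smaller root in a tie and $\omega=1$ if there is no root. Equation (6) is essentially the restricted likelihood equation for two variance components [15]. It does not involve $\kappa$.

**Theorem 3.** *[Attainment] If (5) holds, then $\mathcal E(w_\star)\ge E_\star-2\sqrt c/\Delta-o_P(1)$ in every model of $\mathcal M(\kappa,\Delta)$.*

Let $V(c,\kappa)$ be the limit, as $\Delta\to\infty$, of the best asymptotic efficiency that a linear rule can guarantee throughout $\mathcal M(\kappa,\Delta)$. Theorems 2 and 3 give
$$V(c,\kappa)\le E_\star,\qquad\text{with equality if and only if (5) holds.}$$

The right side of (5) minus its left side is positive at $t=0$ and decreases in $t$. It is negative at $t=c$, and equals $\bar c(4c-3)$ at $t=\bar c$. Hence (5) holds for every $\kappa$ if $c\ge3/4$, and up to a finite threshold in $\kappa$ if $c<3/4$.

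*Comparison with Tyler-LDA.* The room for improvement changes at $c=1/2$, where each class has as many samples as variables.

- If $c>1/2$, substituting $\kappa=F(t)$ in (3) gives
$$\frac{E_\star}{E_{\rm T}}=1+\frac{t^2}{\bar c(c-t)}\le\frac{c}{2c-1}.$$
The decay as $1/\kappa$ is then unavoidable, and no linear rule can guarantee more than $c/(2c-1)$ times $E_{\rm T}$.

- If $c<1/2$, pair the samples as in Scheffé's solution of the Behrens–Fisher problem [16]. The $m$ differences are $\mathcal N(\mu,2\bar\Sigma)$. LDA with their sample covariance has efficiency tending to $1-2c$ as $\Delta\to\infty$ [3]. Thus $1-2c\le V\le E_\star$. As $\kappa\to\infty$, we get $V\to1-2c$, whereas $E_{\rm T}\to0$.

## 4. NUMERICAL VALUES

The table evaluates (3)–(5); no simulation is involved.

| $c$ | $\kappa$ | $E_{\rm T}$ | $E_\star$ | Best guarantee $V$ |
|---|---|---|---|---|
| 1/4 | 100 | 0.043 | 0.510 | between 0.500 and 0.510 |
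| 1/2 | 4 | 2/7 | 1/3 | 1/3 |
| 3/4 | 10 | 0.057 | 0.070 | 0.070 |
| 3/4 | 100 | 0.0066 | 0.0095 | 0.0095 |

The converse concerns linear rules only: a quadratic rule could exploit the difference in scale between the classes in our examples. We make no claim that $w_\star$ resists outliers. The exact value of $V$ when (5) fails remains open.

## 5. PROOFS

### 5.1. Preliminaries

**Estimated means.** Let
$$\ell(w;\Sigma,a)=\frac{(w^T\Sigma w)(a^T\Sigma^{-1}a)}{(w^Ta)^2}.$$
This is the ratio of $w^T\Sigma w$ to its minimum among vectors with the same value of $w^Ta$. Hence $\ell(w;\bar\Sigma,a)\le\max_i\ell(w;\Sigma_i,a)$.

The error $\xi=\hat\mu-\mu\sim\mathcal N(0,4\bar\Sigma/n)$ is independent of the residuals. In the inner product defined by $\bar\Sigma$, the angle between $\bar\Sigma^{-1}\hat\mu$ and $\bar\Sigma^{-1}\mu$ is $\arctan(2\sqrt c/\Delta_n)+o_P(1)$. Also $\mathcal E(w)=(\cos\theta)_+^2$, where $\theta$ is the angle between $w$ and $\bar\Sigma^{-1}\mu$, and this function of $\theta$ is 1-Lipschitz. So whenever $w^T\hat\mu>0$,
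$$\mathcal E(w)\ge\frac1{\max_i\ell(w;\Sigma_i,\hat\mu)}-\frac{2\sqrt c}\Delta-o_P(1).\tag{7}$$

**Weighted pooling.** We use Lemma 1 of the Appendix, and its notation, with $R=0$. The scalars below stay w.h.p. in compact sets on which all expressions are continuous, so we omit $o_P(1)$ terms.

We have $B_0+B_1=I$, $h_0+h_1=2c$ and $\operatorname{tr}B_i/m=h_i$. By homogeneity, normalize $a^TC^{-1}a=1$, so that $w^Ta=1$. Set
$$s=k_0u^TA_0u,\qquad z=a^T(k_0A_0)^{-1}a,\qquad d=\operatorname{tr}(B_0B_1)/m\in[0,c/2].$$
Then $1-s=k_1u^TA_1u$, and Lemma 1(iii) becomes
$$k_0v_0=s+d(v_1-v_0),\qquad k_1v_1=1-s-d(v_1-v_0).\tag{8}$$
The loss for class 0 is $\ell_0:=\ell(w;A_0,a)=v_0z$.

The numbers $s$ and $z$ are the quadratic forms of $B_0$ and $B_0^{-1}$ at the unit vector $C^{-1/2}a$. If the spectrum of $B_0$ lies in $[b_-,b_+]$, then averaging $(b-b_-)(b_+-b)/b\ge0$ over its eigenvalues gives
$$s+b_-b_+z\le b_-+b_+.\tag{9}$$
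Equality holds if the spectrum lies in $\{b_-,b_+\}$. This is the inequality behind Kantorovich's bound, which was applied to discriminant analysis in [17].

**One spike.** Suppose that $A_0=\alpha_0I$ and $A_1=\alpha_1(I+(\kappa-1)\nu\nu^T)$, with $\|\nu\|=1$ and $a\propto e_1$. By Lemma 1(i),
$$\frac{h_0k_1}{h_1k_0}=\frac{\alpha_0}{\alpha_1}.$$
Put $p_i=h_i/(2c)$ and $K=1+p_1(\kappa-1)$. Then $B_0$ equals $p_0$ on $\nu^\perp$ and $p_0/K$ on $\nu$, and $d=p_0h_1=p_1h_0$. Solving (8) gives $v_0=(k_1s+d)/(p_0k_0+p_1k_1)$. With $y=p_0z$, equality in (9) yields
$$\ell_0=\Lambda(y):=\frac{y-k_1y(y-1)/K}{p_0k_0+p_1k_1},\qquad \frac1y=1-\Big(1-\frac1K\Big)(e_1^T\nu)^2 .\tag{10}$$
Every $y\in[1,K]$ arises for some $\nu$.

If $\alpha_0/\alpha_1=\kappa$, then $h_0=c+t$, $h_1=c-t$ and $K=\bar c(c+t)/(c(\bar c-t))$. Substitution gives
$$\Lambda(K)=\frac1{E_\star},\qquad \Lambda'(K)=\frac{\bar c(c^2-t^2)-t(\bar c+t)}{\bar c(c+t)(p_0k_0+p_1k_1)} .\tag{11}$$

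### 5.2. Proof of Theorem 1

**(a)** By Lemma 2, we may replace $\hat C(\beta)$ by $\omega_0\hat S_0+\omega_1\hat S_1+\beta I$. For $\beta\le1/2$, the weights are bounded above and below independently of $\beta$. Removing $\beta I$ therefore changes the inverse and the $h_i$ by $O(\beta)$. By continuity and (7), it suffices to bound $\ell_0$ when $R=0$, $a=\hat\mu$ and $h_0=h_1=c$. Class 1 is symmetric.

In this case (8) gives $\bar cv_0=(1-\varphi)s+\varphi/2$, where $\varphi=2d/(\bar c+2d)\in[0,c]$. Thus
$$v_0\le s+(c/\bar c)\max(s,1/2).$$

Let $b_\pm$ be the extreme eigenvalues of $B_0$, and let $K=(1+\kappa)/2$. Since $\operatorname{tr}B_0/N=1/2$, we have $b_+\ge1/2$. Assumption 3 gives $(1-b_-)/b_-\le\kappa(1-b_+)/b_+$, whence
$$b_+/b_-\le b_++\kappa(1-b_+)\le K.$$
Put $y=Kb_-z\in[1,K]$. Applying (9) on $[b_-,Kb_-]$ gives $sz\le y-y(y-1)/K\le y$. Also $z/2\le y$, because $Kb_-\ge1/2$. Therefore
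$$\ell_0\le y/\bar c-y(y-1)/K.\tag{12}$$
On $[1,K]$, the right side is largest at $y^\ast=\min\{K,(1+K/\bar c)/2\}$, where it equals $1/E_{\rm T}$.

**(b)** When $\alpha_0=\alpha_1$, (10) gives equality in (12). Choose $\nu$ so that $y=y^\ast$. We now position this example so that regularization cannot help.

Take small $\tau,\eta>0$, and let $R_0=\eta I+e_1e_1^T$. In the coordinates $x'=R_0^{1/2}x$, specify
$$\Sigma_0=I,\qquad\Sigma_1=\tau(I+(\kappa-1)\nu\nu^T),\qquad\mu=\alpha e_1,$$
with $\alpha>0$ chosen so that $\Delta_n=\Delta$. We work in these coordinates. The term $\beta I$ in (2) becomes $\beta R_0$, and
$$\mathcal E(w)=(1+O(\tau))\,(w^Te_1)_+^2/\|w\|^2.$$
The implied constants in this part depend only on $c,\kappa,\Delta$.

Let $\beta<1$. Lemma 2 gives $h_0\simeq h_1$, so $\tau\omega_1/\omega_0\to1$ by Lemma 1(i). Up to a scalar factor and a vanishing error, $\hat C(\beta)$ is therefore $S+\lambda R_0$, where $S=\hat S_0+\hat S_1/\tau$ and $\lambda=\beta/\omega_0$. The law of $S$ does not depend on $\tau,\eta,\beta$.

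Put $Q=(S+\lambda\eta I)^{-1}$. Since $\xi$ is independent of $Q$, we have $e_1^TQ\xi\simeq0$ and $e_1^TQ^2\xi\simeq0$. The Sherman–Morrison formula gives
$$w_\beta\propto Q(\xi+\vartheta\alpha e_1)+o_P(1),\qquad\vartheta=(1+\lambda e_1^TQe_1)^{-1}.$$
Hence
$$\frac{(w_\beta^Te_1)^2}{\|w_\beta\|^2}\simeq\frac{\vartheta^2\alpha^2(e_1^TQe_1)^2}{\vartheta^2\alpha^2\|Qe_1\|^2+\|Q\xi\|^2}.\tag{13}$$

If $\lambda\le\eta^{-1/2}$, then $Q=S^{-1}+O(\sqrt\eta)$. Dropping $\|Q\xi\|^2$ and using (10) bounds (13) by $E_{\rm T}+O(\sqrt\eta)$ w.h.p.

If $\lambda>\eta^{-1/2}$, then $\vartheta\le\|S\|/\lambda+\eta=O(\sqrt\eta)$. The condition number of $Q$ is at most that of $S$, and $\|\xi\|^2\ge c$ w.h.p. So (13) is $O(\eta)$.

For $\beta=1$, (13) holds with $Q=I$ and $\vartheta=\eta/(1+\eta)$, and is again $O(\eta)$. Taking $\tau$ and $\eta$ small completes the proof. ∎

### 5.3. Proof of Corollary 1

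Take $A_i=\Sigma_i$ and $a\propto\hat\mu$ in Section 5.1. Then $k_i\ge1-2c$, and (8) gives $k_0v_0+k_1v_1=1$. Hence
$$w^T(\Sigma_0+\Sigma_1)w=\frac{v_0}{k_0}+\frac{v_1}{k_1}\le(1-2c)^{-2},\qquad a^T(\Sigma_0+\Sigma_1)^{-1}a\le a^TC^{-1}a=1.$$
By the angle argument behind (7), RSCM-LDA has efficiency at least $(1-2c)^2/2$ w.h.p., provided $\Delta$ is large in terms of $c$ and $\rho$ is large in terms of the model.

The estimated midpoint has error $\mathcal N(0,\bar\Sigma/n)$, and $\Sigma_i\preceq2\bar\Sigma$. For large $\Delta$, both class errors are therefore at most
$$\Phi\big(-(\Delta\sqrt{\mathcal E(w)}/2-\sqrt c)/\sqrt2\big)+o_P(1).$$
Fix $\Delta$, independently of $\kappa$, so that this is below $\varepsilon$.

Now consider any $w$ and any threshold. By symmetry, suppose $w^T\Sigma_0w\ge w^T\bar\Sigma w$. If the threshold is at most $w^T\mu_1$, the error on class 1 is at least $1/2$. Otherwise the error on class 0 is at least $\Phi(-\Delta_n\sqrt{\mathcal E(w)})$. The total error is thus at least $\frac12\Phi(-\Delta_n\sqrt{\mathcal E(w)})$. Since $E_{\rm T}\to0$ as $\kappa\to\infty$, Theorem 1(b) gives the result. ∎

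### 5.4. Proof of Theorem 2

We reduce the problem to regression and use a wide Gaussian prior, as in exact lower bounds for least squares [18]. A second, hidden parameter provides the strict improvement.

**The models.** If (5) holds, set $\eta=0$. Otherwise $\kappa>1$, and we take $\eta\in(0,1/2)$ small. Put $\sigma^2=\kappa(1-\eta)\ge1$ and $r=\sqrt{\sigma^2-1}$. Take $\tau\le1/\kappa$ small and $L\ge1$ large. Implied constants in $O(\cdot)$ depend only on $c$ and $\kappa$.

Let $\mu_0=\Delta e_1$ and $\mu_1=0$. For $b,\gamma\in\mathbb R^{N-1}$ with $\|\gamma\|^2\le\eta$, define the centered observations as follows.

- In class 0, they are $(f,g)$, with $g\sim\mathcal N(0,I)$ and $f\mid g\sim\mathcal N(b^Tg,1)$.
- In class 1, they are $\sqrt\tau(f,g)$, with $g\sim\mathcal N(0,(I-\gamma\gamma^T)^{-1})$ and $f\mid g\sim\mathcal N((b+r\gamma)^Tg,\sigma^2)$.

The shear $f\mapsto f-b^Tg$ fixes $\mu$ and turns $\Sigma_0$ into $I$. It turns $\tau\Sigma_1^{-1}$ into $I-\sigma^{-2}(r,\gamma)(r,\gamma)^T$. This is a one-spike model, with $\nu\propto(r,\gamma)$ and condition number
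$$\kappa'=\sigma^2/(1-\|\gamma\|^2)\le\kappa.$$
Every sequence with $\|b\|\le2L$ therefore belongs to $\mathcal M(\kappa,\Delta)$.

A direction whose first entry is nonpositive has efficiency zero. Any other direction is a positive multiple of some $(1,-\hat b)$, and
$$\mathcal E(w)=\frac{1+O(\tau)}{1+\|b-\hat b\|^2}.\tag{14}$$

**The prior.** Stack the responses in $\mathbf f\in\mathbb R^n$ and the covariates in a matrix $G$, whose class-1 block is $G_1$. There is a constant $D$ such that, w.h.p. and uniformly in $\gamma$,
$$D^{-1}NI\preceq G^TG\preceq DNI.$$
We work on this event.

Draw $b\sim\mathcal N(0,L^2I/N)$. If $\eta>0$, draw $\gamma$ independently, with density proportional to
$$(1-\|\gamma\|^2)^{-m/2}\exp\{-(\eta^{-1}+2D)N\|\gamma\|^2/2\}\,\mathbf 1\{\|\gamma\|^2\le\eta\}.$$
The first factor cancels the determinant in the likelihood of $G_1$. Given $G$, the vector $\gamma$ is thus $\mathcal N(0,\Gamma)$ conditioned on $\|\gamma\|^2\le\eta$, where
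$$\Gamma=\big((\eta^{-1}+2D)NI-G_1^TG_1\big)^{-1},\qquad\frac{\eta}{1+2D\eta}I\preceq N\Gamma\preceq\frac{\eta}{1+D\eta}I.$$
Hence $\|\gamma\|^2=\eta+O(\eta^2)$ w.h.p., and the conditioning event has probability tending to one. Removing the conditioning changes the joint law by $o(1)$ in total variation, and we remove it in the next step. If $\eta=0$, put $\Gamma=0$.

**No rule improves much on weighted least squares.** We have $\mathbf f=Gb+\zeta$. Given $G$, the noise $\zeta$ is independent of $b$ and has law $\mathcal N(0,\Omega^{-1})$, with
$$\Omega^{-1}=\operatorname{diag}(I,\ \sigma^2I+r^2G_1\Gamma G_1^T).$$
The posterior of $b$ is Gaussian, with covariance at most $L^2I/N$ and with mean $b^\sharp$ satisfying
$$b^\sharp-b=(G^T\Omega G+NL^{-2}I)^{-1}(G^T\Omega\zeta-NL^{-2}b).$$

Let $b^\circ$ be the least squares estimate with weights $\Omega^\circ=\operatorname{diag}(I,I/\kappa)$, so that $b^\circ-b=(G^T\Omega^\circ G)^{-1}G^T\Omega^\circ\zeta$. W.h.p. we have $\|\Omega-\Omega^\circ\|=O(\eta)$, $\|\zeta\|=O(\sqrt N)$ and $\|b\|\le2L$. Therefore $\|b^\sharp-b^\circ\|=O(\eta+1/L)$.

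For any estimate $\hat b$, the bound on the posterior covariance gives
$$\|b-\hat b\|^2=\|b-b^\sharp\|^2+\|b^\sharp-\hat b\|^2+o_P(1)\|b^\sharp-\hat b\|.$$
Applying this to both $\hat b$ and $b^\circ$ yields
$$\|b-\hat b\|^2\ge\|b-b^\circ\|^2-O(\eta^2+L^{-2})-o_P(1).\tag{15}$$
By the total variation bound, (15) also holds under the original prior.

**The error of weighted least squares.** The vector $(1,-b^\circ)$ is proportional to $(S_0+S_1)^{-1}e_1$. Here $S_0$ and $S_1$ are the class second-moment matrices about the true means, weighted by $1$ and $1/(\tau\kappa)$. They have the laws of sample covariances of $m+1$ points. Conditionally on $(b,\gamma)$, we may therefore apply (10) in the sheared coordinates, with spike $\kappa'$ and $\alpha_0/\alpha_1=\kappa$.

If $\eta=0$, then $y=K$. If $\eta>0$, then $\kappa'=\kappa+O(\eta^2)$ and $(e_1^T\nu)^2=1-\eta/(\kappa-1)+O(\eta^2)$, so $y=K-Kp_1\eta+O(\eta^2)$. In both cases, (11) and (15) give
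$$1+\|b-\hat b\|^2\ge\frac1{E_\star}-Kp_1\Lambda'(K)\,\eta-O(\eta^2+L^{-2})-o_P(1).$$

By (11), $\Lambda'(K)<0$ exactly when (5) fails. Choose $\eta$, then $L$, then $\tau$. By (14), the claimed bounds hold w.h.p. under the prior. Since $\|b\|\le2L$ w.h.p., averaging gives a deterministic sequence $(b,\gamma)$ with $\|b\|\le2L$ along which they hold w.h.p. ∎

### 5.5. Proof of Theorem 3

Apply Section 5.1 with $A_0=\Sigma_0$, $A_1=\omega\Sigma_1$ and $a\propto\hat\mu$, uniformly for $\omega$ in compact subsets of $(0,\infty)$. By Lemma 1(iii), the two sides of (6) are asymptotically $v_0$ and $v_1$, up to a common factor. From (8),
$$(v_1-v_0)(1+d/k_0+d/k_1)=u^T(A_1-A_0)u.$$
The right side is positive and bounded away from zero when $A_1\succeq2A_0$. It is negative and bounded away from zero when $A_0\succeq2A_1$. So w.h.p. (6) has a root in a fixed interval $[1/M,M]$, which then also contains the selected root.

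At that root $v_0=v_1$. Writing $h_0=c+x$, we obtain
$$u^TA_0u=u^TA_1u,\qquad 1-s=\frac{\bar c+x}{2\bar c},\qquad \ell_0=\frac{sz}{\bar c-x}.$$

Let $1/q=\lambda_{\min}(A_0^{-1}A_1)$, so that the spectrum of $A_0^{-1}A_1$ lies in $[1/q,\kappa/q]$. The first identity forces $1\le q\le\kappa$. Lemma 1(i) gives
$$F(x)=\frac{h_0/k_0}{h_1/k_1}=\frac{\operatorname{tr}A_0C^{-1}}{\operatorname{tr}A_1C^{-1}}\le q.$$

The eigenvalues of $sB_0^{-1}$ are $s+(1-s)\lambda$, with $\lambda\in[1/q,\kappa/q]$. Inequality (9) can be written as $sz\le1+(s/b_--1)(1-s/b_+)$. Hence
$$\ell_0\le\frac1{\bar c-x}\left[1+\Big(\frac{\bar c+x}{2\bar c}\Big)^2\Big(\frac\kappa q-1\Big)\Big(1-\frac1q\Big)\right].\tag{16}$$

For fixed $q$, this bound increases in $x$. We may therefore assume $q=F(x)$, with $0\le x\le t$. Then
$$1-\frac1q=\frac{2x}{(c+x)(\bar c+x)},\qquad\frac\kappa q-1=\frac{2(t-x)(c\bar c-tx)}{(c-t)(\bar c-t)(c+x)(\bar c+x)}.$$
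It follows that (16) is at most $1/(\bar c-t)$ provided that
$$\bar c^{\,2}(c+x)^2(c-t)-x(c\bar c-tx)\ge0.$$
The left side factors as
$$(\bar c-x)\Big[\bar cc^2(c-t)-x\big(\bar c^{\,2}(c-t)+t\big)\Big].$$
The bracket decreases in $x$. At $x=t$ it equals $c[\bar c(c^2-t^2)-t(\bar c+t)]$, which is nonnegative by (5).

Thus $\ell_0\le1/E_\star$. The same holds for class 1 by symmetry, and (7) completes the proof. ∎

## APPENDIX

Lemma 1 is a version of known deterministic equivalents for mixtures [19]. Lemma 2 adapts the extremal-weight argument of [7, 9]. We prove both in the form needed above.

**Lemma 1.** *Let Assumption 1 hold, and let $A_0,A_1,R$ be deterministic, with $H^{-1}I\preceq A_i\preceq HI$ and $0\preceq R\preceq HI$. Let $S_0,S_1$ be the sample covariances of independent Gaussian samples of size $m$ with covariances $A_0,A_1$. Write $S_i=\sum_jz_jz_j^T$, where the $z_j$ are the residuals of class $i$ divided by $\sqrt{m-1}$. Put*
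$$Q=(S_0+S_1+R)^{-1},\qquad h_i=\operatorname{tr}(S_iQ)/m,\qquad k_i=1-h_i,$$
$$C=k_0A_0+k_1A_1+R,\qquad B_i=k_iC^{-1/2}A_iC^{-1/2}.$$
*W.h.p., $\|Q\|$, $\|S_i\|$, $1/h_i$ and $1/k_i$ are bounded in terms of $c$ and $H$. For bounded vectors $a,a'$ independent of the residuals, put $w=Qa$, $u=C^{-1}a$ and $v_i=k_iw^TA_iw$. Then:*

*(i) $\max_{j\in\text{class }i}|z_j^TQz_j-h_i|\simeq0$ and $h_i\simeq k_i\operatorname{tr}(A_iC^{-1})/m$;*

*(ii) $a^TQa'\simeq a^TC^{-1}a'$;*

*(iii) $w^TS_iw\simeq k_iv_i$ and $v_l\simeq k_lu^TA_lu+\sum_iv_i\operatorname{tr}(B_lB_i)/m$.*

*These relations hold uniformly when each pair $(S_i,A_i)$ is multiplied by a weight in a compact subset of $(0,\infty)$.*

*Proof.* The bound on $\|S_i\|$ is standard, and it gives the bound on $1/h_i$. For a unit vector $x$, the variable $(m-1)H\,x^T(S_0+S_1)x$ stochastically dominates $\chi^2_{n-2}$. Hence
$$\mathbb P\big(x^T(S_0+S_1)x\le4\epsilon^2\big)\le(C_1\epsilon)^{n-2}$$
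for a constant $C_1$. Since $c<1$, a union bound over a net of size $(C_2/\epsilon)^N$, with $\epsilon$ small, bounds $\|Q\|$.

Suppose first that $R\succeq\lambda I$ for some fixed $\lambda>0$. An orthogonal change of variables gives $S_i=\sum_{j=1}^{m-1}\zeta_j\zeta_j^T$, with independent $\zeta_j\sim\mathcal N(0,A_i/(m-1))$. It can be chosen so that any prescribed $z_j$ equals $\sqrt{1-1/m}\,\zeta_1$.

Let $Q_j$ be $Q$ with $\zeta_j$ removed. Put $\bar k_i=(1+\mathbb E\operatorname{tr}(A_iQ)/m)^{-1}$ and $\bar C=\bar k_0A_0+\bar k_1A_1+R$. For bounded deterministic $Y$, Gaussian concentration and the rank-one perturbation bound give
$$\zeta_j^TQ_jY\zeta_j=\mathbb E\operatorname{tr}(QYA_i)/m+O(n^{-1/2})$$
in every $L^p$. By the Poincaré inequality, $a^TQa'$, $w^TYw$, $w^TS_iw$ and $\operatorname{tr}(A_iQ)/m$ have variance $O(1/n)$.

Since $Q\zeta_j=Q_j\zeta_j/(1+\zeta_j^TQ_j\zeta_j)$, we have $\zeta_j^TQ\zeta_j=1-\bar k_i+O(n^{-1/2})$ in $L^4$. A union bound gives the first part of (i), and $k_i\simeq\bar k_i$. The same identity gives
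$$\mathbb E\,a^TQS_ia'=\bar k_i\,\mathbb E\,a^TQA_ia'+o(1),$$
uniformly in bounded deterministic $a,a'$. Together with $Q(S_0+S_1+R)=I$, this shows that $\|\mathbb EQ-\bar C^{-1}\|\to0$. This proves (ii) and the rest of (i).

For (iii), condition on $a$, and put $w_j=Q_ja$ and $\varrho_j=\zeta_j^Tw$. Then
$$w=w_j-\varrho_jQ_j\zeta_j,\qquad\varrho_j=(\bar k_i+O(n^{-1/2}))\,\zeta_j^Tw_j,$$
where $\zeta_j^Tw_j=O(n^{-1/2})$ in every $L^p$. Summing $(w^TY\zeta_j)\varrho_j$ over class $i$ gives
$$\mathbb E\,w^TYS_iw=\bar k_i\,\mathbb E\,w^TYA_iw-\bar k_i^2\,\mathbb E[w^TA_iw]\,\frac{\operatorname{tr}(\bar C^{-1}YA_i)}m+o(1).$$
Taking $Y=I$ gives the first relation in (iii). For the second, sum over $i$, use $(S_0+S_1+R)w=a$, and take $Y=\bar k_lA_l\bar C^{-1}$.

For general $R$, apply the above to $R+\lambda I$. The relation $1/k_i\simeq1+\operatorname{tr}(A_iQ)/m$ bounds $1/k_i$ independently of $\lambda$. On the event where the stated bounds hold, all quantities are Lipschitz in $\lambda$ and in the weights. Letting $\lambda\to0$, and using finite nets of weights, completes the proof. ∎

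**Lemma 2.** *Let Assumption 1 hold, with $H^{-1}I\preceq\Sigma_i\preceq HI$ and $\beta\in(0,1)$. There are deterministic weights $\omega_i\in\big[\frac{1-\beta}{2H},\frac H{2\bar c}\big]$ such that $C^\circ=\omega_0\hat S_0+\omega_1\hat S_1+\beta I$ satisfies $\|\hat C(\beta)-C^\circ\|\simeq0$. For $A_i=\omega_i\Sigma_i$ and $R=\beta I$, we have $h_0\simeq h_1\simeq(1-\beta)c$.*

*Proof.* The function
$$\log\det(e^{x_0}\Sigma_0+e^{x_1}\Sigma_1+\beta I)-(1-\beta)N(x_0+x_1)/2$$
is coercive on $\mathbb R^2$. At a minimizer, let $M$ be the inverse of the matrix inside the determinant. Stationarity gives $e^{x_i}\operatorname{tr}\Sigma_iM=(1-\beta)N/2$, and hence $\operatorname{tr}M=N$. Put $k=1-(1-\beta)c$ and $\omega_i=e^{x_i}/k$. The bounds on $\omega_i$ follow, and
$$1/k=1+\operatorname{tr}(A_iM)/m+o(1).$$

By Lemma 1(i), $1/k_i\simeq1+\operatorname{tr}(A_iC^{-1})/m$. If $\theta=\max_ik/k_i\ge1$, then $C^{-1}\preceq\theta M$. At the maximizing index, $\theta/k\le1+\theta(1/k-1)+o_P(1)$, so $\theta\simeq1$. The reversed inequalities handle the minimum. Thus $k_i\simeq k$, which is the claim about $h_i$.

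Let $z_j$ be the weighted residuals, so that $C^\circ=\sum_jz_jz_j^T+\beta I$. By (2), there are $\theta_j>0$ such that
$$\hat C=\sum_j\theta_jz_jz_j^T+\beta I,\qquad\theta_jz_j^T\hat C^{-1}z_j=(1-\beta)N/(n-2).$$
By Lemma 1(i), the numbers $z_j^T(C^\circ)^{-1}z_j$ converge uniformly in $j$ to the same positive limit $(1-\beta)c$.

Let $\epsilon=\beta/\|C^\circ\|$, which is bounded below w.h.p. If $\theta=\max_j\theta_j\ge1$, then
$$\hat C\preceq\theta C^\circ-(\theta-1)\beta I\preceq(\theta-(\theta-1)\epsilon)C^\circ.$$
At the maximizing index, this gives $(1-1/\theta)\epsilon\le o_P(1)$. If $\theta=\min_j\theta_j\le1$, then $\hat C\succeq(\theta+(1-\theta)\epsilon)C^\circ$, which gives $(1/\theta-1)\epsilon\le o_P(1)$. Hence $\max_j|\theta_j-1|\simeq0$, and the lemma follows. ∎

## References

[1] J. H. Friedman, "Regularized discriminant analysis," *J. Am. Stat. Assoc.*, 1989.

[2] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri, and M.-S. Alouini, "A large dimensional study of regularized discriminant analysis classifiers," arXiv:1711.00382.

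[3] C. Wang and B. Jiang, "On the dimension effect of regularized linear discriminant analysis," arXiv:1710.03136.

[4] N. Auguin, D. Morales-Jimenez, and M. R. McKay, "Robust linear discriminant analysis using Tyler's estimator: Asymptotic performance characterization," in *Proc. IEEE ICASSP*, 2019.

[5] F. Pascal, Y. Chitour, and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, 2014.

[6] E. Ollila and D. E. Tyler, "Regularized M-estimators of scatter matrix," *IEEE Trans. Signal Process.*, 2014.

[7] R. Couillet and M. R. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivar. Anal.*, 2014.

[8] N. Auguin, D. Morales-Jimenez, and M. R. McKay, "Large-dimensional characterization of robust linear discriminant analysis," *IEEE Trans. Signal Process.*, 2021.

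[9] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," *IEEE Trans. Signal Process.*, 2015.

[10] T. W. Anderson and R. R. Bahadur, "Classification into two multivariate normal distributions with different covariance matrices," *Ann. Math. Stat.*, 1962.

[11] J. Q. Su and J. S. Liu, "Linear combinations of multiple diagnostic markers," *J. Am. Stat. Assoc.*, 1993.

[12] C. D. Richmond, "Performance of a class of adaptive detection algorithms in nonhomogeneous environments," *IEEE Trans. Signal Process.*, 2000.

[13] O. Besson, "Analysis of the SNR loss distribution with covariance mismatched training samples," *IEEE Trans. Signal Process.*, 2020.

[14] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, 1974.

[15] H. D. Patterson and R. Thompson, "Recovery of inter-block information when block sizes are unequal," *Biometrika*, 1971.

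[16] H. Scheffé, "On solutions of the Behrens–Fisher problem, based on the t-distribution," *Ann. Math. Stat.*, 1943.

[17] P. J. Bickel and E. Levina, "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, 2004.

[18] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Stat.*, 2022.

[19] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," *ESAIM Probab. Stat.*, 2016.
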